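# Pattern Search with Simple Decrease for Arbitrary Real Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon proved that pattern search with simple decrease has a Karush–Kuhn–Tucker (KKT) limit point when the objective is continuously differentiable, the initial feasible level set is compact, and the constraint matrix is rational. We remove the last assumption by giving two deterministic rules that lengthen the search directions by an arbitrarily small percentage. The first rule keeps the usual rational step-length updates and uses only finitely many core patterns. The second permits real update factors as well. If the patterns are bounded, the step-length parameter tends to zero, and each core direction is examined within a bounded delay, then every limit point is a KKT point. If the gradient is Lipschitz, then for each $\kappa>n$ a version of the second rule reaches $\varepsilon$-stationarity in $O(\varepsilon^{-\kappa})$ iterations, and $\kappa=n$ is possible for algebraic constraint matrices.

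**Key words.** Pattern search, linear constraints, simple decrease, irrational search directions.

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction

This paper concerns pattern search methods for the problem

$$
\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}&\ell\le Ax\le u,\end{array}\tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $A$ is an arbitrary real $m\times n$ matrix. Infinite bounds, equality constraints and degeneracy are all allowed.

Lewis and Torczon [14, Theorem 4.2] showed that if $f$ is continuously differentiable, the initial feasible level set is compact, and $A$ is rational, then a subsequence of the iterates converges to a KKT point. Their methods only compare values of $f$. Any improvement is acceptable, and the step length is reduced only when no feasible step of the core pattern improves $f$. Rationality reconciles two demands: the search directions must follow the faces of the feasible region, and the iterates must stay on a lattice.

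We obtain the same conclusion for every real $A$, with the same assumptions on $f$ and the same rules for accepting steps and reducing the step length. The one new ingredient is a rule that multiplies each search direction by a factor in $[1,1+\eta]$, where $\eta>0$ is as small as we please. With rational step-length updates, finitely many factors suffice, and they can be fixed from $A$ and $\eta$ alone. The resulting class contains all the methods of [14].

The idea is to record the displacement of the iterate as a nonnegative combination of the search directions. Since the iterates are bounded, the coefficients can become large only if some of the steps add up to closed polygons. We delete such polygons from the record. Each deletion may leave irrational remainders, which are corrected by later steps along the directions involved. Those steps may never be taken, but a direction that is not used can take part in only boundedly many further deletions. Consequently only finitely many points are visited while the step length stays away from zero, which is the property that the lattice was needed for.

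We also extend the stronger result [14, Theorem 4.4] to real $A$, with a weaker polling requirement, and we give iteration bounds when the gradient is Lipschitz. The analysis is in exact arithmetic. Its constants depend on the problem and on the directions, and they may be large.

## 2. Background

Two devices have dominated the analysis of direct search with directions that conform to linear constraints. One is sufficient decrease, used by May [16], by Lucidi, Sciandrone and Tseng [15], and by Gratton, Royer, Vicente and Zhang [9]. It applies to real $A$ and leads to $O(\varepsilon^{-2})$ iteration bounds [9], but it needs numerical values of $f$ and rejects small improvements. The other is Torczon's rational lattice [18]. It underlies [14] and the nonsmooth analysis of Audet and Dennis [2], both of which take $A$ rational. Kolda, Lewis and Torczon [11, 12] treat the two devices side by side. Audet's examples [1] show that the rationality requirements of pattern search cannot simply be deleted. A recent survey is [7].

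Two other families accept simple decrease under general constraints. Mesh adaptive direct search [3] keeps the lattice and uses infinitely many directions. Its KKT conclusion is conditional on the density of the refining directions. Adaptive direct search [4, 5] is the closest to our work in aim, since it needs neither a lattice nor sufficient decrease. It stores the points already visited and discards poll points that fall near them, so it may reduce the step length even though a poll point would have improved $f$. The stationarity analysis in [4] concerns refining directions in the hypertangent cone.

The methods below use a fixed finite set of conforming directions, store no past iterates, and exclude no feasible core step. To our knowledge, no convergence theorem was available for such methods with simple decrease, a general real $A$, and a general continuously differentiable $f$.

Section 3 defines the methods and Section 4 states the results. Section 5 proves the finiteness property that replaces the lattice, and Section 6 deduces convergence. Section 7 treats stopping and iteration counts. Section 8 constructs the directions and the sets used for rounding. Section 9 concludes, and Section 10 proves two facts about polyhedra.

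**Notation.** Norms are Euclidean unless marked otherwise, vector inequalities are componentwise, and $\mathbf N=\{0,1,\dots\}$. The coordinate vectors are $e_i$. We write $g=\nabla f$, denote the feasible region by $\Omega$, and denote projection onto it by $P_\Omega$. After dropping vacuous constraints and splitting two-sided ones,

$$
\Omega=\{x\mid \nu_j^Tx\le b_j,\ j\in J\},\qquad \|\nu_j\|=1,
$$

with $J$ finite. The *slack* of constraint $j$ at $x$ is $b_j-\nu_j^Tx$.

## 3. Pattern search methods

Consider first a polygon with edges parallel to $e_1$, $e_2$, $e_1+e_2$ and $d=e_1+\sqrt2\,e_2$. No lattice contains nonzero multiples of all four vectors. In a lattice basis their slopes would have a rational cross-ratio, whereas the slopes $0,\infty,1,\sqrt2$ do not. Thus neither rescaling the directions nor a linear change of variables brings this problem within the scope of [14].

However, the steps $d$, $-e_1$ and $-\sqrt2\,e_2$ form a closed triangle. Suppose that the direction $-e_2$ may be used with either length $1$ or length $\sqrt2$. Each time the accepted steps contain enough of the three directions to make up the triangle, we note that one step of length $\sqrt2$ is owed. The debt is paid if and when $-e_2$ is next successful. The general method does this for all the relations among the directions at once.

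### 3.1. The pattern

Fix $\eta\in(0,1]$ and a real matrix $D=[d_1\cdots d_p]\in\mathbf R^{n\times p}$ with nonzero columns. Let $d^*=\max_i\|d_i\|$, and let

$$
\mathcal Z=\{z\in\mathbf N^p\mid \text{the columns }d_i\text{ with }z_i>0\text{ are linearly independent}\}.
$$

At iteration $k$ we have an iterate $x_k\in\Omega$ and a step-length parameter $\Delta_k>0$. A *length rule*, specified in Section 3.4, assigns to each $z\in\mathcal Z$ a vector $y_k(z)\in\mathbf R^p$ with

$$
\Delta_kz\le y_k(z)\le(1+\eta)\Delta_kz.\tag{3.1}
$$

The corresponding trial step is $Dy_k(z)$. In particular, $s_k^i=Dy_k(e_i)$ is $\Delta_kd_i$ multiplied by a factor in $[1,1+\eta]$.

The pattern is $P_k=[\Gamma_k\ L_k]$. The *core pattern* $\Gamma_k$ has the columns $s_k^i/\Delta_k$ for $i$ in a set $I_k\subset\{1,\dots,p\}$. The matrix $L_k$ has finitely many columns of the form $Dy_k(z)/\Delta_k$ with $z\in\mathcal Z$, one of which is zero.

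### 3.2. The exploratory moves and the updates

Fix $0<\theta_{\min}\le\theta_{\max}<1\le\lambda_{\max}$. Starting from $x_0\in\Omega$ and $\Delta_0>0$, iteration $k$ proceeds as follows.

1. Choose a step $s_k=Dy_k(z_k)$ among the columns of $\Delta_kP_k$, with $x_k+s_k\in\Omega$. If some $i\in I_k$ has $x_k+s_k^i\in\Omega$ and $f(x_k+s_k^i)<f(x_k)$, then $s_k$ must satisfy $f(x_k+s_k)<f(x_k)$.
2. If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\lambda_k\Delta_k$, with $\lambda_k\in[1,\lambda_{\max}]$.
3. Otherwise it is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$, with $\theta_k\in[\theta_{\min},\theta_{\max}]$.

We call the updates *rational* if all $\theta_k$ and $\lambda_k$ are integer powers of one rational number $\tau>1$, as they are in [14].

### 3.3. Geometrical restrictions on the pattern

For $x\in\Omega$ and $\varepsilon\ge0$, let $J(x,\varepsilon)$ be the set of constraints whose slack at $x$ is at most $\varepsilon$. Let $K(x,\varepsilon)$ be the cone generated by their normals, where the empty set generates $\{0\}$. Its polar is

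$$
K^\circ(x,\varepsilon)=\{s\mid \nu_j^Ts\le0\text{ for all }j\in J(x,\varepsilon)\}.
$$

Since every other constraint has slack greater than $\varepsilon$,

$$
s\in K^\circ(x,\varepsilon),\quad\|s\|\le\varepsilon\quad\Longrightarrow\quad x+s\in\Omega.\tag{3.2}
$$

We impose the condition of [14, Section 3.5.2]: there is an $\varepsilon^*>0$ such that, for all $k$ and all $\varepsilon\in[0,\varepsilon^*]$, the cone $K^\circ(x_k,\varepsilon)$ is generated by a subset of $\{d_i\mid i\in I_k\}$. Section 8.1 shows that this can be arranged for every real $A$.

### 3.4. The length rules

Let $c^1,\dots,c^H$ be the vertices of the polytope

$$
C=\{c\in\mathbf R^p\mid c\ge0,\ Dc=0,\ \textstyle\sum_ic_i=1\},
$$

with $H=0$ if $C$ is empty. We call these vertices *loops*.

Both rules maintain a *ledger* $t\in\mathbf R^p$, initially zero. After a successful iteration we add $y_k(z_k)$ to $t$ and then carry out the following procedure.

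> **Cancellation.** While there is a loop $c^h$ such that $t_i\ge\Delta_0$ for every $i$ with $c_i^h>0$, choose one and replace $t$ by $t-\Delta_0c^h$.

A cancellation preserves $Dt$ and the inequality $t\ge0$. It lowers $\|t\|_1$ by $\Delta_0$, so the procedure terminates. It does not move the iterate. A vector $t\ge0$ that admits no cancellation is called *reduced*. We write $t_k$ for the ledger at the start of iteration $k$, so $t_k$ is always reduced.

#### 3.4.1. The switching rule

Let $\mathcal H_i=\{h\mid c_i^h>0\}$. For each $h\in\mathcal H_i$, fix a factorization

$$
c_i^h=\mu_i^h\rho_i^h,\qquad \mu_i^h\in\mathbf Q,\quad \rho_i^h\in[1,1+\eta],
$$

taking $\rho_i^h=1$ when $c_i^h$ is rational. Put $\rho_i^0=1$. We keep real counters $w_i^h$ for $h\in\{0\}\cup\mathcal H_i$, all initially zero.

At iteration $k$, let $h_k(i)$ be the least $h\in\mathcal H_i$ with $w_i^h<0$. If there is none, let $h_k(i)=0$. Define

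$$
y_k(z)_i=\Delta_kz_i\,\rho_i^{h_k(i)}.
$$

The counters change in two ways.

- When $y_k(z_k)$ is added to the ledger, add $\Delta_k(z_k)_i$ to $w_i^{h_k(i)}$ for each $i$.
- When $c^h$ is cancelled, subtract $\Delta_0\mu_i^h$ from $w_i^h$ for each $i$ with $c_i^h>0$.

Both operations preserve the identity

$$
t_i=\sum_{h\in\{0\}\cup\mathcal H_i}\rho_i^hw_i^h.\tag{3.3}
$$

Condition (3.1) holds, and every column of every $\Gamma_k$ belongs to the fixed finite set $\{\rho_i^hd_i\}$.

#### 3.4.2. The rounding rule

A *ruler* is a set $T\subset[0,\infty)$ that contains $0$, has finitely many points in each bounded interval, and meets $[a,a+1]$ for every $a\ge0$. The simplest example is $\mathbf N$. Fix a ruler $T$.

Let $\delta_k$ be the largest number $2^{-j}\Delta_0$, $j\in\mathbf N$, that does not exceed $\eta\min_{l\le k}\Delta_l$. A *stage* is a maximal run of iterations with the same $\delta_k$. At the start of each stage the ledger is reset to zero, much as the grid is repositioned in the methods of Coope and Price [6].

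Put $y_k(z)_i=0$ if $z_i=0$. Otherwise put

$$
y_k(z)_i=\min\{y\ge\Delta_kz_i\mid (t_k)_i+y\in\delta_kT\}.
$$

This exceeds $\Delta_kz_i$ by at most $\delta_k\le\eta\Delta_k$, so (3.1) holds.

## 4. Convergence analysis

We state the results here and prove them in Sections 5–8. The first hypothesis collects the requirements on the algorithm.

**Hypothesis 0.** *The iterates are generated as in Sections 3.1–3.3, using either the switching rule with rational updates or the rounding rule.*

The next two are the assumptions on the objective made in [14].

**Hypothesis 1.** *The level set $L_\Omega(x_0)=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact.*

**Hypothesis 2.** *The function $f$ is of class $C^1$ on an open set $U\supset L_\Omega(x_0)$.*

Stationarity is measured by $q(x)=P_\Omega(x-g(x))-x$. On $L_\Omega(x_0)$ this function is continuous, satisfies $\|q(x)\|\le\|g(x)\|$, and vanishes exactly at the KKT points of (1.1); see [14, Proposition 4.1].

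**Theorem 4.1.** *Let $A$ be any real matrix. Under Hypotheses 0–2,*

$$
\liminf_{k\to\infty}\|q(x_k)\|=0,
$$

*and some limit point of $\{x_k\}$ is a KKT point of (1.1).*

This contains Theorem 4.2 of [14]. Given a method from that paper, let $D$ consist of the nonzero columns of its finitely many core patterns together with $\pm e_1,\dots,\pm e_n$. The loops are then rational, so the switching rule gives $y_k(z)=\Delta_kz$. Every integer vector equals $Dz$ for some $z\in\mathcal Z$. Hence every run of that method satisfies Hypothesis 0.

To reach all limit points we add three conditions.

**Hypothesis 3.** *The columns of the matrices $P_k$ have norm at most a constant $c_3>0$.*

**Hypothesis 4.** *There is an integer $W\ge1$ such that, for every $k$ and every $i\in I_k$, some $l\in\{k,\dots,k+W-1\}$ satisfies*

$$
x_l+s_l^i\notin\Omega\qquad\text{or}\qquad f(x_{l+1})\le f(x_l+s_l^i).
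$$

**Hypothesis 5.** *The parameters $\Delta_k$ tend to zero.*

Theorem 4.4 of [14] requires each iteration to do at least as well as every feasible core step. That is the case $W=1$ of Hypothesis 4. Larger values of $W$ allow the search to stop at the first improvement. For example, Hypothesis 4 holds with $W=p$ if iteration $k$ first tries $s_k^i$ with $i\equiv k\pmod p$, and accepts it when it is feasible and improving. The condition is modeled on the essentially cyclic rule of coordinate descent [19]. Hypothesis 5 follows from Theorem 5.4 below whenever $\lambda_k=1$ for all large $k$.

**Theorem 4.2.** *Let $A$ be any real matrix. Under Hypotheses 0–5,*

$$
\lim_{k\to\infty}\|q(x_k)\|=0,
$$

*and all limit points of $\{x_k\}$ are KKT points of (1.1).*

The last result is quantitative. For a finite set $S\subset\mathbf R$, define

$$
\Phi(S)=\bigl|\{Dt\mid t\in S^p\}\bigr|.
$$

A ruler $T$ has *exponent* $\kappa>0$ if $\Phi(T\cap[0,R])\le c(1+R)^\kappa$ for some $c$ and all $R\ge0$. For instance, $\mathbf N$ has exponent $p$.

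**Theorem 4.3.** *(i) Assume Hypotheses 0–2, let $g$ be Lipschitz on $U$, and use the rounding rule with a ruler of exponent $\kappa$. Then there is a constant $c_{4.3}$, independent of the exploratory moves, such that for every $\varepsilon\in(0,1]$ some unsuccessful iteration $k\le c_{4.3}\,\varepsilon^{-\kappa}$ has $\|q(x_k)\|\le\varepsilon$.*

*(ii) For every real $D$ and every $\kappa>n$ there is a ruler of exponent $\kappa$. If the entries of $D$ are algebraic, which can be arranged when those of $A$ are, there is a ruler of exponent $n$.*

The exponent $n$ is the one obtained by counting the points of an ordinary lattice.

## 5. The algebraic structure of the iterates

Throughout this section we assume Hypotheses 0 and 1. No smoothness of $f$ is used.

**Lemma 5.1.** *There is a constant $B$, depending only on $D$, $\Delta_0$ and the diameter of $L_\Omega(x_0)$, such that $\|t_k\|_\infty\le B$ for all $k$, and $\|y_k(z_k)\|_\infty\le B$ for all successful $k$. Moreover, $\Delta_k\le\max(\Delta_0,\lambda_{\max}B)$ for all $k$.*

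*Proof.* All iterates lie in $L_\Omega(x_0)$. Under the switching rule $Dt_k=x_k-x_0$. Under the rounding rule $Dt_k=x_k-x_{k_0}$, where $k_0$ is the first iteration of the current stage. Since $t_k$ is reduced, Proposition 10.1 bounds it.

At a successful iteration $Dy_k(z_k)=x_{k+1}-x_k$. By (3.1), the vector $y_k(z_k)$ is supported on a linearly independent set of columns of $D$. There are finitely many such sets, so $y_k(z_k)$ is bounded as well.

Finally, a successful iteration has $z_k\ne0$, so (3.1) gives $\Delta_k\le B$. Only successful iterations can increase $\Delta_k$. ∎

The next proposition is the main point of the switching rule. It holds however long a negative counter remains uncorrected.

**Proposition 5.2.** *Under the switching rule, all counters lie in $[-4HB,\,2B]$ at every iteration. If $\inf_k\Delta_k>0$, the iterates take only finitely many values.*

*Proof.* A counter $w_i^h$ can increase only at a successful iteration with $h_k(i)=h$. The increase is $\Delta_k(z_k)_i$, which is at most $B$ by (3.1) and Lemma 5.1.

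If $h\ne0$, the counter was negative before the increase. If $h=0$, all the other counters of direction $i$ were nonnegative, so (3.3) gives $w_i^0\le(t_k)_i\le B$ before the increase. In either case the new value is at most $2B$. By induction, no counter ever exceeds $2B$.

Using (3.3) again, with $t_i\ge0$ and $1\le\rho_i^{h'}\le2$, we find

$$
\rho_i^hw_i^h=t_i-\sum_{h'\ne h}\rho_i^{h'}w_i^{h'}\ge-4HB.
$$

Since $\rho_i^h\ge1$, this gives the lower bound.

Now suppose that $\inf_k\Delta_k>0$. By Lemma 5.1 the ratios $\Delta_k/\Delta_0$ range over finitely many integer powers of $\tau$. Let $M$ be a common denominator of these rational numbers and of all the $\mu_i^h$. Every counter is then an integer multiple of $\Delta_0/M$. Being bounded, the counters take finitely many values. They determine $t_k$ through (3.3), and hence they determine $x_k=x_0+Dt_k$. ∎

**Proposition 5.3.** *Under the rounding rule, a stage with $\delta_k=\delta$ contains at most*

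$$
c_{5.3}\,\Phi\bigl(T\cap[0,2B/\delta]\bigr)
$$

*successful iterations, where $c_{5.3}$ depends only on $D$, $\Delta_0$ and $B$.*

*Proof.* Let $F$ be the set of numbers in $[0,2B]$ that are sums of positive entries of the vectors $\Delta_0c^h$. Repetitions and the empty sum are allowed. There are finitely many such entries, so $F$ is finite, and it does not depend on $\delta$.

Fix an iteration $k$ of the stage and an index $i$. Consider the last time within the stage, before iteration $k$, at which $t_i$ was increased. If there is no such time, take the start of the stage, when $t_i=0$. Immediately afterwards $t_i\in\delta T\cap[0,2B]$, by the rounding rule and Lemma 5.1. Since then $t_i$ has been changed only by cancellations, and it has remained nonnegative. Therefore

$$
(t_k)_i\in(\delta T\cap[0,2B])-F.
$$

It follows that $x_k=x_{k_0}+Dt_k$ takes at most $|F|^p\,\Phi(T\cap[0,2B/\delta])$ values during the stage. Distinct successful iterations start from distinct points, because each one strictly lowers $f$. ∎

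**Theorem 5.4.** *Under Hypotheses 0 and 1 there is an infinite sequence of unsuccessful iterations along which $\Delta_k\to0$.*

*Proof.* Suppose that $\inf_k\Delta_k>0$. Under the switching rule, Proposition 5.2 shows that there are finitely many successful iterations. Under the rounding rule there are finitely many stages, and Proposition 5.3 gives the same conclusion. Then $\Delta_{k+1}\le\theta_{\max}\Delta_k$ for all large $k$, which is a contradiction.

Thus $\inf_k\Delta_k=0$. Infinitely many $k$ therefore satisfy $\Delta_{k+1}<\min_{l\le k}\Delta_l$, and $\Delta_{k+1}\to0$ along them. These iterations are unsuccessful, and $\Delta_k\le\Delta_{k+1}/\theta_{\min}$. ∎

## 6. Proof of Theorems 4.1 and 4.2

With Theorem 5.4 available, we can adapt the arguments of [2, 14]. We assume Hypotheses 0–2. Both theorems rest on the following local statement.

**Proposition 6.1.** *Suppose that $\bar x\in L_\Omega(x_0)$ is not a KKT point, and let*

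$$
G=\{i\mid d_i\in K^\circ(\bar x,0),\ g(\bar x)^Td_i<0\}.
$$

*There are $r,\sigma,\bar\Delta>0$ such that, whenever $\|x_k-\bar x\|\le r$ and $\Delta_k\le\bar\Delta$:*

*(i) $I_k\cap G\ne\emptyset$;*

*(ii) every $i\in G$ satisfies $x_k+s_k^i\in\Omega$ and $f(x_k+s_k^i)\le f(x_k)-\sigma\Delta_k$.*

*In particular, every such iteration is successful.*

*Proof.* Choose $r\in(0,\varepsilon^*]$ and $\sigma>0$ so that:

- each constraint inactive at $\bar x$ has slack greater than $2r$ there;
- the closed ball of radius $2r$ about $\bar x$ lies in $U$;
- $g(x)^Td_i\le-\sigma$ on that ball for all $i\in G$.

Put $\bar\Delta=r/(2d^*)$.

If $\|x_k-\bar x\|\le r$, then the constraints active at $\bar x$ have slack at most $r$ at $x_k$, and the others have slack greater than $r$. Hence $K^\circ(x_k,r)=K^\circ(\bar x,0)$, which is the tangent cone of $\Omega$ at $\bar x$. Since $\bar x$ is not a KKT point, this cone contains a vector $v$ with $g(\bar x)^Tv<0$. The cone is generated by directions indexed by $I_k$, so one of those indices belongs to $G$. This proves (i).

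For $i\in G$ we have $s_k^i\in K^\circ(x_k,r)$ and $\|s_k^i\|\le2d^*\Delta_k\le r$. The step is feasible by (3.2). It equals $\alpha d_i$ with $\alpha\ge\Delta_k$, so the mean value theorem gives (ii). ∎

### 6.1. The proof of Theorem 4.1

By Theorem 5.4 and compactness, there is a sequence of unsuccessful iterations along which $\Delta_k\to0$ and $x_k\to\bar x\in L_\Omega(x_0)$. Proposition 6.1 forces $\bar x$ to be a KKT point. By continuity, $q(x_k)\to0$ along this sequence. ∎

### 6.2. The proof of Theorem 4.2

Suppose that a limit point $\bar x$ is not a KKT point, and take $G,r,\sigma,\bar\Delta$ from Proposition 6.1. The values $f(x_k)$ are nonincreasing and converge to $f(\bar x)$. By Hypothesis 5 there are arbitrarily large $k$ such that

$$
\|x_k-\bar x\|\le\frac r4,\qquad \Delta_j\le\min\Bigl(\bar\Delta,\frac r{2c_3W}\Bigr)\quad\text{for all }j\ge k.
$$

Fix such a $k$. If all later iterates stayed within $r/2$ of $\bar x$, all later iterations would be successful. Then $\Delta_j$ would be nondecreasing, contrary to Hypothesis 5. So there is a first $k'>k$ with $\|x_{k'}-\bar x\|>r/2$.

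For each $j$ with $k\le j<k'$, choose $i\in I_j\cap G$, and let $l=l(j)\in\{j,\dots,j+W-1\}$ be the index supplied by Hypothesis 4. Hypothesis 3 gives $\|x_l-x_j\|\le r/2$, so $\|x_l-\bar x\|\le r$. By Proposition 6.1(ii) the point $x_l+s_l^i$ is feasible, so the second alternative of Hypothesis 4 applies. Hence

$$
f(x_l)-f(x_{l+1})\ge\sigma\Delta_l\ge\sigma\theta_{\min}^W\Delta_j\ge\frac{\sigma\theta_{\min}^W}{c_3}\|x_{j+1}-x_j\|.
$$

Each $l$ equals $l(j)$ for at most $W$ values of $j$. Summing over $j$ gives

$$
W\bigl(f(x_k)-f(\bar x)\bigr)\ge\frac{\sigma\theta_{\min}^W}{c_3}\|x_{k'}-x_k\|\ge\frac{\sigma\theta_{\min}^Wr}{4c_3}.
$$

The left side tends to zero as $k\to\infty$, which is a contradiction. Thus every limit point is a KKT point. Compactness and the continuity of $q$ now give $q(x_k)\to0$. ∎

## 7. Comments on the algorithm

### 7.1. Stopping criteria

An unsuccessful iteration shows that no feasible core step improves $f$, so a small $\Delta_k$ remains a meaningful stopping test. The linear estimate below was conjectured in [14, Section 7.1], and one for a related stationarity measure was proved in [12]. We include a proof for $q$ because Theorem 4.3 needs it.

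**Proposition 7.1.** *Assume Hypotheses 0–2, and let $g$ be Lipschitz on $U$. There is a constant $c_{7.1}>0$ such that $\|q(x_k)\|\le c_{7.1}\Delta_k$ at every unsuccessful iteration.*

*Proof.* Let $\Lambda$ be the Lipschitz constant. Choose $\varepsilon_0>0$ smaller than each of the following: $\varepsilon^*$, the distance from $L_\Omega(x_0)$ to the complement of $U$, and the number $\varepsilon_1$ given by Proposition 10.2 for $X=L_\Omega(x_0)$.

Put $\varepsilon=2d^*\Delta_k$. Since $q$ is bounded on $L_\Omega(x_0)$, we need only treat the case $\varepsilon\le\varepsilon_0$. Write $K=K(x_k,\varepsilon)$.

If $i\in I_k$ and $d_i\in K^\circ$, then $s_k^i$ is feasible by (3.2), and it does not improve $f$. The mean value theorem gives

$$
-g(x_k)^Td_i\le\Lambda\varepsilon\|d_i\|.\tag{7.1}
$$

Take the polar decomposition $-g(x_k)=v+v^\circ$, where $v\in K$, $v^\circ\in K^\circ$ and $v^Tv^\circ=0$. By Carathéodory's theorem, $v^\circ=\sum\alpha_id_i$ with $\alpha_i\ge0$, where the sum runs over linearly independent directions that satisfy (7.1). Independence gives $\sum\alpha_i\|d_i\|\le c\|v^\circ\|$, with $c$ depending only on $D$. Therefore

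$$
\|v^\circ\|^2=-g(x_k)^Tv^\circ\le c\Lambda\varepsilon\|v^\circ\|.
$$

Proposition 10.2 provides a point $x'\in\Omega$ with $\|x'-x_k\|\le c_{10.2}\varepsilon$ at which all constraints in $J(x_k,\varepsilon)$ are active. The vector $v$ is normal to $\Omega$ at $x'$, so $P_\Omega(x'+v)=x'$. Since $P_\Omega$ is nonexpansive,

$$
\|q(x_k)\|\le\|P_\Omega(x_k+v+v^\circ)-P_\Omega(x'+v)\|+\|x'-x_k\|\le(2c_{10.2}+c\Lambda)\,\varepsilon.\qquad∎
$$

### 7.2. The number of iterations

*Proof of Theorem 4.3(i).* Put $\Delta_*=\varepsilon\min(\Delta_0,1/c_{7.1})$. By Theorem 5.4 there is a first unsuccessful iteration $k_*$ with $\Delta_{k_*}\le\Delta_*$. Proposition 7.1 gives $\|q(x_{k_*})\|\le\varepsilon$.

Every earlier unsuccessful iteration has $\Delta_k>\Delta_*$. Hence, for all $k\le k_*$,

$$
\Delta_k\ge\theta_{\min}\Delta_*,\qquad \delta_k\ge\tfrac12\eta\,\theta_{\min}\Delta_*.
$$

By Proposition 5.3, a stage with parameter $\delta\le\Delta_0$ has $O(\delta^{-\kappa})$ successful iterations. The stage parameters are distinct numbers of the form $2^{-j}\Delta_0$. Summing a geometric series shows that the number $N_s$ of successful iterations before $k_*$ is $O(\varepsilon^{-\kappa})$.

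The number $N_u$ of unsuccessful iterations before $k_*$ satisfies

$$
\theta_{\min}\Delta_*\le\Delta_{k_*}\le\Delta_0\,\lambda_{\max}^{N_s}\theta_{\max}^{N_u}.
$$

Thus $N_u=O(N_s+1+\log(1/\varepsilon))$, and $k_*=N_s+N_u=O(\varepsilon^{-\kappa})$. None of the constants depends on the exploratory moves. ∎

### 7.3. Maintaining the ledger

The ledger requires no evaluations of $f$. The loops may be numerous, but they need not be listed in advance. A loop can be cancelled exactly when it is a vertex of the face

$$
\{c\in C\mid c_i=0\text{ whenever }t_i<\Delta_0\}.
$$

Linear programming therefore either finds such a loop or shows that $t$ is reduced. The switching rule needs to store counters for a loop only after that loop has been cancelled, and until the first cancellation it uses the unmodified directions. The rounding rule with $T=\mathbf N$ stores only $t$ and $\delta_k$.

## 8. Constructing patterns and rulers

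This section shows that Hypothesis 0 can be met for every real $A$, and it proves Theorem 4.3(ii).

### 8.1. The directions

For each $J'\subset J$, the cone $\{s\mid\nu_j^Ts\le0,\ j\in J'\}$ is finitely generated, by the Minkowski–Weyl theorem. Let $D$ consist of nonzero generators of all these cones together with $\pm e_1,\dots,\pm e_n$. Then $I_k=\{1,\dots,p\}$ satisfies the condition of Section 3.3, as does any smaller set that retains generators for the nearby cones. The columns may have any positive lengths, so unit vectors are allowed.

The Minkowski–Weyl theorem is valid over every subfield of $\mathbf R$, and the cones can be described using the rows of $A$ in place of the unit normals. Hence $D$ can be chosen with entries in the field generated by the entries of $A$. In particular, $D$ can be taken algebraic when $A$ is.

### 8.2. The algebraic case

The ruler in this case is one of Meyer's model sets [17]. Konyagin and Łaba [13] use a similar construction for polygonal norms with algebraic slopes.

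**Proposition 8.1.** *If the entries of $D$ are algebraic, there is a ruler of exponent $n$.*

*Proof.* Let $\mathcal O$ be the ring of integers of the number field generated by these entries. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_\gamma$ be the complex embeddings of the field. For $b>0$, put

$$
\mathcal O(b)=\{\alpha\in\mathcal O\mid |\sigma_j(\alpha)|\le b\text{ for all }j\ge2\}.
$$

The norm of a nonzero element of $\mathcal O$ is a nonzero integer. Distinct elements of $\mathcal O(b)$ therefore differ by at least $(2b)^{1-\gamma}$.

The Minkowski embedding of $\mathcal O$ is a lattice of full rank. Approximating the points $(a,0,\dots,0)$ by lattice points, we see that for large $b$ every real $a$ lies within $b/2$ of $\mathcal O(b)$. For such a $b$, the set $T=b^{-1}\mathcal O(b)\cap[0,\infty)$ is a ruler.

Choose a positive integer $M$ such that $MD$ has entries in $\mathcal O$. There is a constant $b'$ such that, for all $t\in T^p$, every coordinate of $MbDt$ lies in $\mathcal O(b')$. If also $t\in[0,R]^p$, that coordinate has size $O(R)$. By the separation of $\mathcal O(b')$, it has $O(1+R)$ possible values. Thus $\Phi(T\cap[0,R])=O((1+R)^n)$. ∎

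### 8.3. The general case

We start from sets of polynomial expressions with bounded coefficients, a device of Elekes and Erdős [8]. Such sets may be very unevenly spaced, so we spread them out by random dilations and translations.

**Proposition 8.2.** *For every real $D$ and every $\kappa>n$, there is a ruler of exponent $\kappa$.*

*Proof.* The function $\Phi$ is monotone under inclusion, and it is invariant under translations and nonzero dilations. It also satisfies

$$
\Phi(S)\le|S|^p,\qquad \Phi(S+S')\le\Phi(S)\Phi(S').\tag{8.1}
$$

Fix $\kappa_0\in(n,\kappa)$.

*Step 1: a set with small $\Phi$.* Let $G_j$ be the additive group generated by all products of at most $j$ entries of $D$, including the empty product $1$. It is free abelian, and its rank satisfies $1\le r_j\le(j+1)^{np}$. Since the ranks do not grow exponentially, $nr_{j+1}<\kappa_0r_j$ for some $j$.

Let $S_0$ consist of the combinations of a basis of $G_j$ with coefficients in $\{0,\dots,M-1\}$. Then $|S_0|=M^{r_j}$. For $t\in S_0^p$, each coordinate of $Dt$ lies in $G_{j+1}$ and has coefficients of size $O(M)$ in a fixed basis of that group. Hence $\Phi(S_0)=O(M^{nr_{j+1}})$. Fix $M\ge2$ so large that

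$$
\Phi(S_0)\le|S_0|^{\kappa_0}.
$$

After a translation and a dilation, distinct points of $S_0$ are at least $1$ apart, and $S_0\subset[0,b]$ for some integer $b$.

*Step 2: many separated points.* For a positive integer $N$, put $Q=|S_0|^N$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $(0,4Q)$. Two distinct vectors $a,a'\in S_0^N$ differ by at least $1$ in some coordinate. Conditioning on the other components of $\xi$ gives

$$
\Pr\bigl(|\xi^T(a-a')|\le1\bigr)\le\frac1{2Q}.
$$

So for each $a$, with probability at least $1/2$, the number $\xi^Ta$ is more than $1$ away from all the other numbers $\xi^Ta'$. Fix $\xi$ for which this holds for at least $Q/2$ vectors $a$, and set

$$
S_1=\xi_1S_0+\dots+\xi_NS_0\subset[0,4NbQ].
$$

The set $E=\{\lfloor s\rfloor\mid s\in S_1\}$ has at least $Q/2$ elements. By (8.1), $\Phi(S_1)\le Q^{\kappa_0}$.

*Step 3: filling the gaps.* Draw an integer $\omega$ uniformly from $[-4NbQ,\,Q-1]$. Any given integer in $[0,Q-1]$ lies in $E+\omega$ with probability at least $1/(8Nb+2)$. With more than $(8Nb+2)\ln Q$ independent draws, the expected number of these integers left uncovered is less than $1$. Hence there is a set $V$ of $O(N^2)$ integers such that $S_1+V$ meets each interval $[a,a+1)$, $a=0,\dots,Q-1$.

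Select one point of $S_1+V$ from each of these intervals. Translate the selected points so that the least is $0$, and divide them by $2$. The resulting set $S$ contains $0$, its consecutive gaps are less than $1$, and its largest element exceeds $\beta=(Q-2)/2$. Since $Q$ grows exponentially in $N$, we can fix $N$ so large that $\beta>1$ and

$$
\Phi(S)\le Q^{\kappa_0}|V|^p\le\beta^\kappa.
$$

*Step 4: the ruler.* Let $T$ be the set of finite sums $\sum_{j\ge0}s_j\beta^j$ with digits $s_j\in S$. We have $[0,\beta]\subset S+[0,1)$. Thus every number in $[0,\beta^{j+1}]$ equals $s\beta^j$, for some $s\in S$, plus a remainder in $[0,\beta^j)$. Repeating this down to $j=0$ shows that $[0,\infty)\subset T+[0,1)$. Applied to $a+1$, this inclusion shows that $T$ meets $[a,a+1]$ for every $a\ge0$.

Let $s_*$ be the least positive digit, and let $R\ge s_*$. A sum that is at most $R$ has $s_j=0$ whenever $s_*\beta^j>R$. It therefore uses only the positions $0\le j\le\log_\beta(R/s_*)$. So $T\cap[0,R]$ is finite, and (8.1) gives

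$$
\Phi(T\cap[0,R])\le\Phi(S)^{1+\log_\beta(R/s_*)}\le(\beta R/s_*)^\kappa.\qquad∎
$$

Section 8.1 and Propositions 8.1 and 8.2 together prove Theorem 4.3(ii).

*Remark.* Proposition 8.2 cannot be extended to $\kappa=n$ for all $D$. If $D=[\,1\ \ \alpha\,]$ with $\alpha$ transcendental, then $\Phi(S)=|S+\alpha S|$, and $|S+\alpha S|/|S|\to\infty$ as $|S|\to\infty$ by [13]. This is a limit of our counting argument and is not a lower bound on the number of iterations.

## 9. Conclusions

Pattern search with simple decrease does not need a rational constraint matrix. For every real $A$, switching among finitely many slightly different lengths of the conforming directions restores the finiteness property on which the theory of [14] rests. For a continuously differentiable objective with a compact initial feasible level set, this yields a KKT limit point. The rounding rule gives the same conclusion with real update factors. For Lipschitz gradients it also gives iteration exponents arbitrarily close to $n$. We have not studied the numerical performance of either rule.

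## 10. Appendix: results concerning the geometry of polyhedra

**Proposition 10.1.** *There is a constant $c_{10.1}$, depending only on $D$ and $\Delta_0$, such that every reduced vector $t$ satisfies*

$$
\|t\|_1\le c_{10.1}(1+\|Dt\|).
$$

*Proof.* Otherwise there are reduced vectors $t^{(j)}$ with $\|t^{(j)}\|_1/(1+\|Dt^{(j)}\|)\to\infty$. Then $\|t^{(j)}\|_1\to\infty$, and along a subsequence $t^{(j)}/\|t^{(j)}\|_1$ converges to a point $c\in C$.

This point is a convex combination of the vertices of $C$, so the support of some loop $c^h$ is contained in the support of $c$. Along the subsequence, $t_i^{(j)}\to\infty$ for every $i$ with $c_i^h>0$. Hence $c^h$ can be cancelled from $t^{(j)}$ for large $j$, which contradicts the assumption that $t^{(j)}$ is reduced. ∎

The last result uses Hoffman's bound [10]: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

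**Proposition 10.2.** *Let $X\subset\Omega$ be nonempty and compact. There are $\varepsilon_1,c_{10.2}>0$ with the following property. If $x\in X$ and $0\le\varepsilon\le\varepsilon_1$, then all constraints in $J(x,\varepsilon)$ are active at some $x'\in\Omega$ with $\|x'-x\|\le c_{10.2}\,\varepsilon$.*

*Proof.* For $J'\subset J$, let $\Omega(J')$ be the set of points of $\Omega$ at which all constraints in $J'$ are active. If $\Omega(J')$ is empty, then the largest slack over $J'$ is a positive continuous function on $X$, so it has a positive minimum. Take $\varepsilon_1$ below all of these finitely many minima.

For $x\in X$ and $\varepsilon\le\varepsilon_1$, the set $\Omega(J(x,\varepsilon))$ is then nonempty. The point $x$ violates the system defining this set by at most $\varepsilon$. The result follows from Hoffman's bound, with $c_{10.2}$ the largest of the finitely many Hoffman constants. ∎
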